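# Lock-in in Parametric Adaptive Learning with Serially Dependent Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the undiscounted learning model of Heller and Sarin, an agent weights foregone payoffs by $\delta$ and foregone experience by $\gamma>0$. For independent states, their main theorem predicts either lock-in on one action or mixing in fixed proportions. We replace independence by uniform full support and uniform ergodicity, which allows every finite Markov chain with positive transition probabilities. Suppose the expected payoffs are distinct and have a common sign, and experimentation vanishes over time. Then the lock-in prediction holds in all such environments, from all initial conditions, if and only if $\delta\le1$ or $\gamma=1$. For $\delta\ne\gamma$, the mixing prediction holds in the same generality if and only if $\delta=1$, and we bound its error otherwise. When the expected payoffs have mixed signs and $\delta<\gamma$, we prove lock-in on the event that the highest score eventually stays above a positive level.

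## 1 Introduction

Models of adaptive learning are usually analyzed in environments that are drawn afresh each period. Independence guarantees that the periods in which an action is played are a fair sample of its payoffs. With serial dependence this is no longer so. Today's choice responds to yesterday's state, and yesterday's state predicts today's payoff.

Heller and Sarin (2000), henceforth HS, study an agent who plays the action with the highest score. A score averages the payoffs an action has given and those it would have given. Foregone payoffs are multiplied by $\delta$, and a period in which the action is not played counts as $\gamma$ units of experience. The main result of HS, their Proposition 3, assumes independent and identically distributed states. If the weights make an unplayed action look worse than it is, the agent locks in on one action, which may be suboptimal. If they make it look better, he plays a set of actions in the proportions that equalize their scores. HS suggest that their qualitative results extend to Markovian environments, and they conjecture that Proposition 3 survives experimentation.

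We determine the parameters for which each prediction survives serial dependence. Our environments give every state a conditional probability bounded away from zero, and their time averages converge uniformly. The dependence may be arbitrarily strong, and the agent may experiment with a probability that vanishes at any rate. For distinct expected payoffs of a common sign, the results are as follows.

- Lock-in holds almost surely whenever $\delta\le1$ or $\gamma=1$ (Proposition 1).
- The mixing proportions are correct whenever $\delta=1$. In general their error is at most a multiple of $|1-\delta|$ times the predictability of payoffs (Proposition 2).
- Neither range can be enlarged. For every remaining pair with $\delta\neq\gamma$, the prediction fails for a two-state Markov chain and suitable initial conditions (Proposition 3).

For expected payoffs of mixed signs and $\delta<\gamma$, our lock-in result requires the highest score to stay above a positive level.

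The closest later work we know of is Funai (2014), who allows more general distortions of foregone payoffs in a decision problem with independent states. Funai (2019) studies reinforcement learning with foregone payoffs in games. Rivas (2008) treats a Markovian environment, for a two-action reinforcement rule. Zhou, Li and Wang (2026) prove lock-in for greedy rules in Bernoulli bandits, where foregone payoffs are not observed. Fort et al. (2014) study stochastic approximation with Markov noise and discontinuous updating. In our model, Proposition 3 shows that replacing payoffs by their stationary means can give the wrong limit.

We borrow three ideas. The first is the "be the leader" inequality (Hannan (1957), Kalai and Vempala (2005)). The second is that infrequent switching removes the correlation between choices and payoffs (Fudenberg and Levine (1995), Monderer, Samet and Sela (1997), and, for Markovian bandits, Hira et al. (2026)). The third is the familiar alternating sequence that defeats fictitious play. Our main task is to prove that switching does become infrequent.

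Section 2 sets out the model, Section 3 contains the results and proofs, and Section 4 describes what remains open.

## 2 The Model

There are finite sets $A$ of actions and $\Omega$ of states. Action $i$ pays $\pi^i(\omega)$ in state $\omega$. In period $t$ the agent plays $a_t$ and the state is $\omega_t$. Write $I^i_t=1\{a_t=i\}$.

Fix $\gamma\in(0,1]$ and $\delta\ge0$. Starting from any $N^i_1>0$ and $s^i_1$, experience and scores evolve by
$$N^i_{t+1}=N^i_t+\gamma+(1-\gamma)I^i_t,\qquad N^i_{t+1}s^i_{t+1}=N^i_ts^i_t+\big(\delta+(1-\delta)I^i_t\big)\pi^i(\omega_t).$$
This is the cluster $\rho=1$ of HS.

Let $M_t=\max_is^i_t$. The *leader* $\ell_t$ is an action with score $M_t$, with ties broken in any manner. Let $\mathcal F_t$ be the history before period $t$, including $\ell_t$. Given $\mathcal F_t$, the action $a_t$ and the state $\omega_t$ are independent.

**Definition 1** The environment is *regular* if it has the following two properties.

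(a) There is $p_0>0$ with $P(\omega_t=\omega\mid\mathcal F_t)\ge p_0$ for all $\omega$ and all $t\ge2$.

(b) There is a distribution $\mu$ such that $k^{-1}\sum_{\tau=t}^{t+k-1}P(\omega_\tau=\omega\mid\mathcal F_t)\to\mu(\omega)$ as $k\to\infty$, uniformly in $t$ and the history.

Independent draws and Markov chains with positive transition probabilities are regular. We write $m_i=\sum_\omega\mu(\omega)\pi^i(\omega)$ and $m_{\max}=\max_im_i$. As in HS, the $m_i$ are assumed distinct.

**Definition 2** Period $t$ is an *experiment* if $a_t\ne\ell_t$. Experimentation *vanishes* if $P(a_t\neq\ell_t\mid\mathcal F_t)\le\varepsilon_t$ for some constants $\varepsilon_t\to0$. The agent *locks in* on $a$ if $\ell_t=a$ for all large $t$.

Vanishing experimentation includes myopic choice and the rule of HS that experiments at a rate of order $1/t$. Unless we say otherwise, the environment is regular and experimentation vanishes.

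## 3 Analysis

Put $g=\gamma-\delta$. Let $\alpha^i_t$ be the frequency of action $i$ before period $t$, and let $n^i_t=\gamma+(1-\gamma)\alpha^i_t$. Then $N^i_t=tn^i_t+O(1)$, the scores are bounded, and
$$s^i_{t+1}-s^i_t=\frac{I^i_t(\pi^i(\omega_t)-s^i_t)+(1-I^i_t)(\delta\pi^i(\omega_t)-\gamma s^i_t)}{N^i_{t+1}}.\tag{1}$$
The drifts of a played and an unplayed action are
$$v^i_t=\frac{m_i-s^i_t}{n^i_t},\qquad u^i_t=\frac{\delta m_i-\gamma s^i_t}{n^i_t}.$$
We write $v^i_t(\omega)$ and $u^i_t(\omega)$ when $m_i$ is replaced by $\pi^i(\omega)$.

For small $c>0$, the *window* $W(t)$ is the set of periods in $[t,(1+c)t]$. For large $t$, scores, frequencies and drifts vary by $O(c)$ over the window, and for $\tau\in W(t)$,
$$t(s^i_{\tau+1}-s^i_\tau)=I^i_\tau v^i_t(\omega_\tau)+(1-I^i_\tau)u^i_t(\omega_\tau)+O(c).\tag{2}$$
The "be the leader" inequality is
$$M_{\tau+1}\ge s^{\ell_\tau}_{\tau+1}.\tag{3}$$

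A *run* is a maximal block of periods with the same leader, within the interval under discussion. Let $\Delta(t,k)$ be the number of experiments in $[t,t+k)$ plus
$$\sum_\omega\big|\#\{\tau\in[t,t+k):\omega_\tau=\omega\}-k\mu(\omega)\big|.$$

**Lemma 1** *Let $\varepsilon>0$.*

*(i) $E[\sup_{k\ge0}(\Delta(t,k)-\varepsilon k)\mid\mathcal F_t]$ is bounded by a constant for all large $t$.*

*(ii) Almost surely, $\Delta(t,k)\le\varepsilon k+3\log^2t$ for all large $t$ and all $k$.*

**Proof.** Divide the periods from $t$ on into blocks of a fixed length, long enough that the error in Definition 1(b) is below $\varepsilon/(4|\Omega|)$. Take $t$ so large that $\varepsilon_\tau\le\varepsilon/4$ for $\tau\ge t$. Azuma's inequality, applied to the block counts and to the experiments, shows that $P(\Delta(t,k)>\varepsilon k\mid\mathcal F_t)$ decays exponentially in $k$, uniformly in $t$ and the history. Since $\Delta(t,k)\le3k$, summing over $k$ gives (i). The Borel–Cantelli lemma over pairs with $k\ge\log^2t$ gives (ii). ■

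Define
$$f_i(\alpha)=m_i\frac{\delta+(1-\delta)\alpha}{\gamma+(1-\gamma)\alpha},\qquad\text{so that}\qquad f_i'(\alpha)=\frac{gm_i}{(\gamma+(1-\gamma)\alpha)^2}.$$
By Lemma 1, almost surely
$$s^i_t=f_i(\alpha^i_t)+\frac{(1-\delta)C^i_t}{tn^i_t}+o(1),\qquad C^i_t=\sum_{\tau<t}I^i_\tau(\pi^i(\omega_\tau)-m_i).\tag{4}$$
Let $Q$ be the event that $s^i_t-f_i(\alpha^i_t)\to0$ for every $i$. With independent draws $C^i_t$ is a martingale, so $Q$ has probability one. This is the starting point of HS, and it can fail in a regular environment. However, Lemma 1(ii) applied run by run shows that $Q$ holds almost surely on the event that there are $O(\sqrt t)$ runs before $t$.

We use Lévy's zero–one law in the following form. For events $H_t$ and $p>0$, infinitely many $H_t$ occur almost surely on the event that $P(H_t\mid\mathcal F_t)\ge p$ infinitely often. To see this, apply the law to $\bigcup_{\tau\ge k}H_\tau$ for each $k$.

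### 3.1 $(\gamma-\delta)m_{\max}>0$, or $\delta=\gamma$

This is the cluster in which HS predict lock-in. We call it *mixed* if $g>0$, $m_{\max}>0$ and some $m_i\le0$. Otherwise, either $g=0$ or $gm_i>0$ for every $i$.

**Proposition 1** *Suppose that $gm_{\max}>0$ or $g=0$, and that $\delta\le1$ or $\gamma=1$.*

*(a) Outside the mixed case, the agent almost surely locks in.*

*(b) In the mixed case, he almost surely locks in on the event $\liminf M_t>0$.*

*In both cases the limiting action $a$ satisfies $m_a\ge(\delta/\gamma)m_{\max}$. Its frequency tends to one, its score tends to $m_a$, and each other score $s^j_t$ tends to $(\delta/\gamma)m_j$.*

The proof shows first that certain configurations of drifts allow few changes of leader, and that $Q$ implies lock-in. It then uses (3) to show that an agent who never locks in has infinitely many chances to enter such a configuration and remain in it.

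In the mixed case, fix a rational $\underline M>0$. Otherwise put $\underline M=-\infty$. Let $G$ be the event $\liminf M_t>\underline M$, and let $A^+=\{i:gm_i>0\}$.

Call $B\subseteq A$ *$w$-ordered at $t$* if it can be listed so that $v^a_t-u^z_t\ge w$ whenever $z$ precedes $a$. The *$B$-spell from $\sigma\in W(t)$* consists of the periods from $\sigma$ until the leader leaves $B$ or the window ends.

**Lemma 2** *For each $w>0$ there are $K,p>0$ with the following property, for every sufficiently small $c$ and all sufficiently large $t$. Let $B$ and $z$ be $\mathcal F_t$-measurable, with $B$ $w$-ordered at $t$. Let $\sigma\in W(t)$ be a stopping time with $\ell_\sigma\in B$. Conditionally on $\mathcal F_\sigma$:*

*(i) the expected number of runs in the $B$-spell from $\sigma$ is at most $K$;*

*(ii) if $z\notin B$ and $v^a_t-u^z_t\ge w$ for all $a\in B$, then with probability at least $p$ action $z$ does not lead in the period after the spell.*

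**Proof.** We start with an observation that will be used again. Suppose that a spell has at most $K$ runs in expectation. Suppose also that each process $X$ in some family satisfies
$$X_{\sigma'+k}-X_{\sigma'}\ge wk/2-C\Delta(\sigma',k)\tag{5}$$
whenever a run starts at $\sigma'$ and lasts at least $k$ periods, where $C$ is a constant. Runs start at stopping times. By Lemma 1(i), the largest fall allowed by (5) in one run has conditional expectation at most a constant $d$. By Markov's inequality, with probability at least $1/2$ no process in the family falls more than $2dK$ below its initial value during the spell.

We now use induction on $|B|$. Part (i) is trivial for a singleton.

Assume (i) for $B$, and let $z$ be as in (ii). Put $X_\tau=t(M_\tau-s^z_\tau)\ge0$. By (2) and (3), when $a\in B$ leads and is played,
$$X_{\tau+1}-X_\tau\ge v^a_t(\omega_\tau)-u^z_t(\omega_\tau)-w/2.$$
The right side has $\mu$-mean at least $w/2$. This gives (5). It also shows that for each $a\in B$ some state raises $X$ by at least $w/2$.

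Choose an integer $L>4dK/w$. With probability at least $(p_0/2)^L$, each of the first $L$ periods of the spell has such a state and no experiment (all of its periods, if the spell is shorter). By the observation, $X$ then stays positive through the rest of the spell with probability at least $1/2$. This proves (ii).

For (i), let $z$ come first in the listing of $B$, and put $B'=B\setminus\{z\}$. The $B$-spell alternates between runs of $z$ and $B'$-spells. By (ii) for $B'$, each $B'$-spell ends the $B$-spell with probability at least $p$. The expected number of runs is therefore at most $1+(K+1)/p$, where $K$ and $p$ are the constants for $B'$. ■

**Lemma 3** *The agent almost surely locks in on $Q\cap G$.*

**Proof.** If $g=0$, the scores converge to the distinct numbers $m_i$ and we are done. Let $g\ne0$. On $Q\cap G$, actions outside $A^+$ eventually trail the leader by at least $\underline M/2$. For $i\in A^+$ we have $f_i'\ge gm_i>0$, and
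$$v^i_t=\frac{gm_i(1-\alpha^i_t)}{(n^i_t)^2}+o(1),\qquad u^i_t=-\frac{gm_i\alpha^i_t}{(n^i_t)^2}+o(1).\tag{6}$$

Fix $\theta>0$. For large $t$, an action $a$ with $\alpha^a_t\le3/4$ that leads throughout $[t,(1+\theta)t]$ leads forever. Indeed, suppose that it leads on $[t,T)$ with $T>(1+\theta)t$. Its frequency has then risen by at least $\theta/(4+4\theta)-o(1)$, and no other frequency has risen by more than $o(1)$. On $Q\cap G$ it is therefore the unique leader at $T$.

Now suppose that the leader changes infinitely often. Then $\alpha^{\ell_t}_t\le2/3$ for infinitely many $t$. At a large such $t$, put
$$B=\{i\in A^+:\alpha^i_t\le2/3\},\qquad w=\tfrac12\min_{i\in A^+}gm_i.$$
By (6), listing $B$ by increasing $u^i_t$ makes it $w$-ordered. At most one $z\in A^+$ is missing from $B$, and by (6) it satisfies the hypothesis of Lemma 2(ii). For small $c$, actions outside $A^+$ cannot lead in $W(t)$.

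Hence, with conditional probability at least $p/2$, the $B$-spell covers $W(t)$ and has at most $2K/p$ runs. If $c<1/12$, its longest run is of the kind described above, with $\theta=pc/(8K)$. By Lévy's law such runs occur arbitrarily late, which is a contradiction. ■

Until the proof of Proposition 1 we assume $\delta<1$. Let $R$ be the set of actions that lead infinitely often, and put $g'=(1-\gamma/4)g$.

**Lemma 4** *The following hold almost surely.*

*(i) If $\delta>0$ and $gm_i\ge0$ for all $i$, then $\limsup M_t\le\max_{i\in R}m_i$.*

*(ii) If $|R|\ge2$ and $\liminf gM_t>0$, then $\limsup\,(u^{\ell_t}_t+g'M_t)>0$.*

**Proof.** Let $\phi$ be nondecreasing, with a Lipschitz derivative on an interval that eventually contains the scores of the actions in $R$. Put
$$\Lambda_t=\sum_{i\in R}\phi(s^i_t)-(1-\delta)\phi(M_t).$$
Suppose that $a\in R$ leads and is played. By (3), the increment of $\Lambda$ is at most that of $\delta\phi(s^a)+\sum_{i\in R\setminus\{a\}}\phi(s^i)$. When this is expanded using (1), the coefficient of $\pi^i(\omega_\tau)$ is $\delta\phi'(s^i_\tau)/N^i_{\tau+1}$, *whichever action leads*.

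This coefficient is $O(1/\tau)$ and has increments $O(1/\tau^2)$. Summation by parts and Lemma 1(ii) therefore let us replace $\pi^i(\omega_\tau)$ by $m_i$. Since experiments have density zero, we obtain, uniformly for $t\le T\le2t$,
$$\Lambda_T-\Lambda_t\le\sum_{\tau=t}^{T-1}\sum_{i\in R}\phi'(s^i_\tau)\frac{\delta m_i-\gamma s^i_\tau+gs^i_\tau I^i_\tau}{N^i_{\tau+1}}+o(1).\tag{7}$$

(i) Take $\phi(s)=((s-\max_Rm_i)^+)^2$, so that $\Lambda_t\ge\delta\phi(M_t)\ge0$ for large $t$. The numerator in (7) equals $\delta(m_i-s^i_\tau)$ for a played action, and is at most $\gamma(m_i-s^i_\tau)$ otherwise. The inner sum is thus at most $-b\Lambda_\tau/\tau$ for large $\tau$, where $b=\min(\delta,\gamma)$. It follows first that $\Lambda_{2t}\le\Lambda_\tau+o(1)$ for $\tau\in[t,2t]$, and then that $(1+b\log2)\Lambda_{2t}\le\Lambda_t+o(1)$. Hence $\Lambda_t\to0$.

(ii) Suppose that the conclusion fails. Fix $i\in R$ and put $P_t=(N^i_t,N^i_ts^i_t)/t$. Along the periods in which $i$ leads, $P_t$ approaches, for some $\varepsilon>0$, the set
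$$\mathcal K=\Big\{(n,y):\ \gamma\le n\le1,\quad gy\ge\varepsilon n,\quad y\ge\frac{\delta m_in}{\gamma-g'n}\Big\}.$$
Here the last inequality restates $u^i+g's^i\le0$.

The set $\mathcal K$ is convex. If $gm_i>0$, the last bound has second derivative $2\delta m_i\gamma g'/(\gamma-g'n)^3\ge0$ in $n$. If $m_i\le0<g$, the last inequality follows from the preceding one.

If $t_1<t_2$ are consecutive periods in which $i$ leads, then uniformly for $t\in[t_1,t_2]$,
$$P_t=(t_1/t)P_{t_1}+(1-t_1/t)(\gamma,\delta m_i)+o(1).$$
So $P_t$ lies within $o(1)$ of the segment from $P_{t_1}$ to $P_{t_2}$. By convexity, $P_t$ approaches $\mathcal K$ along *all* periods. That is, for every $i\in R$,
$$\liminf gs^i_t>0,\qquad u^i_t/|s^i_t|\le-|g'|+o(1).$$

We may now take $\phi(s)=\operatorname{sign}(g)\log|s|$ in (7). Its summand is at most $(-|g'|+o(1))/\tau+|g|I^i_\tau/N^i_{\tau+1}$. Put $k=|R|$. Since $I^i_\tau=N^i_{\tau+1}-N^i_\tau-\gamma(1-I^i_\tau)$,
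$$\sum_{i\in R}\frac{I^i_\tau}{N^i_{\tau+1}}\le\sum_{i\in R}\log\frac{N^i_{\tau+1}}{N^i_\tau}-\frac{\gamma(k-1)}{\tau}+O(\tau^{-2}).$$
Add (7) over dyadic intervals up to $T$, and divide by $\log T$. Because $\Lambda$ is bounded and $\log N^i_T=\log T+O(1)$, we get
$$0\le-k|g'|+|g|\big(k-\gamma(k-1)\big)=|g|\gamma(1-3k/4).$$
This is false for $k\ge2$. ■

We next describe the configuration in which the agent will be trapped. Put $\kappa=g/(1-\delta)\le1$ and $h^i_t=v^i_t+\kappa s^i_t$. Omitting indices, direct calculation gives
$$h=\kappa m+(1-\kappa n)v,\qquad u+\kappa s=\delta h-gs\Big(\frac1n-1\Big),\qquad v-u=\frac{gm}{n}+(1-\gamma)v.\tag{8}$$
Call a number $e$ *admissible* if
$$0<e<\min_{i\in A^+}\kappa m_i\quad(g\ne0),\qquad\qquad-\frac\gamma2\min_{i\ne j}|m_i-m_j|<e<0\quad(g=0).$$

**Lemma 5** *For each admissible $e$ there is $w_0>0$ such that the following hold whenever $M_t\ge\underline M$ and $a\neq z$ have scores at least $M_t-w_0$.*

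*(i) If $h^a_t,h^z_t\ge e-w_0$ and $u^z_t\le u^a_t$, then $v^a_t-u^z_t\ge w_0$.*

*(ii) If $h^z_t\le e+w_0$ and $h^a_t\ge e-w_0$, then $v^a_t-u^z_t\ge w_0$.*

*In addition, whenever $M_t\ge\underline M$:*

*(iii) if $s^z_t\ge M_t-w_0$ and $h^z_t\le e+w_0$, then $v^z_t\le-w_0$.*

**Proof.** The pairs $(s^i,n^i)$ range over a compact set. It therefore suffices to prove strict inequalities when $w_0=0$, so that the scores involved have a common value $s\ge\underline M$.

Let $g\ne0$. Part (iii) follows from the first identity in (8) if $z\in A^+$, and from $m_z\le0<s$ otherwise. For (i) and (ii) there are three cases.

- If $gs>0$, then $u+\kappa s\le\delta h$. In (i), $u^z+\kappa s\le\delta h^a<h^a$. In (ii), $u^z+\kappa s\le\delta e<h^a$. Both give $u^z<v^a$.
- If $g>0\ge s$, we are not in the mixed case. Each action with score $s$ has $v>0$ and $h\ge m-s+\kappa s\ge m>e$. So (ii) is vacuous, and (i) follows from the last identity in (8).
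- If $g<0\le s$, each action with score $s$ has $h<0$, and both parts are vacuous.

Let $g=0$. Then $h=v$, $u=\gamma v$ and $\gamma<1$, and (iii) is immediate. If $e\le v^a\le0$, then $|m_a-s|\le|e|$, so admissibility gives $|v^z|\ge|m_z-s|>|e|/\gamma$. In (i) this contradicts $e\le v^z\le v^a$. Hence $v^a>0$, and $v^a>\gamma v^a\ge u^z$. In (ii), either $v^a>0>u^z$, or the same bound gives $u^z<e\le v^a$. ■

Call period $t$ an *$(e,w)$-opening* if $M_t>\underline M+w$, the leader $b$ has $h^b_t>e+w$, and
$$\max(u^z_t,v^z_t)\le\min(u^b_t,v^b_t)-w\tag{9}$$
for every $z$ with $s^z_t\ge M_t-w$ and $h^z_t\le e+w$.

**Lemma 6** *Almost surely on $G\cap\{|R|\ge2\}$, there are rational numbers $e$ and $w>0$, with $e$ admissible, for which infinitely many periods are $(e,w)$-openings.*

**Proof.** We consider limits of scores and frequencies along subsequences with a fixed leader $b$. By continuity, it suffices to find such a limit and an admissible rational $e$ with two properties: $h^b>e$, and $\max(u^z,v^z)<\min(u^b,v^b)$ for each $z$ with $s^z=M$ and $h^z\le e$.

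If $g=0$, let $b$ have the highest expected payoff in $R$. By Lemma 4(i), $u^b,v^b\ge0$ in the limit. If $h^z\le e$, then $u^z,v^z<0$, as required.

If $g\ne0$ and $\liminf gM_t\le0$, Lemma 4(i) excludes $g<0$. So $g>0$, and there is a limit with $M\le0$. As in the proof of Lemma 5, every action with score $M$ then has $h>e$.

Finally, let $\liminf gM_t>0$. Lemma 4(ii) gives a limit with $gM>0$ and $u^b+g'M>0$. Since $(\kappa-g')M>0$, the number $y=u^b+\kappa M$ is positive. By (8), $y\le\delta h^b$, so $h^b\ge y$. Choose an admissible rational $e<y$. If $s^z=M$ and $h^z\le e$, then (8) gives
$$\max(u^z,v^z)+\kappa M\le e<y=\min(u^b,v^b)+\kappa M.\qquad■$$

**Lemma 7** *Fix an admissible $e$ and $w>0$. Almost surely on $G$, if there are infinitely many $(e,w)$-openings, then $Q$ occurs.*

**Proof.** We may reduce $w$ so that $w\le w_0$, and we take $c$ small relative to $w$. Call period $\tau$ *safe* if $M_\tau\ge\underline M$ and $h^{\ell_\tau}_\tau>e$. Put
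$$B_t=\{i:s^i_t\ge M_t-w_0,\ h^i_t\ge e-w_0\}.$$
This set contains the leader of every safe period of $W(t)$. When $M_t\ge\underline M$, Lemma 5(i) shows that listing it by increasing $u^i_t$ makes it $w$-ordered.

*Step 1: reaching safety.* Let $t$ be a large opening with leader $b$. Only actions with $s^i_t\ge M_t-w$ can lead in $W(t)$. Divide them into the set $Z$ of those with $h^i_t\le e+w$ and the remaining set $B\subseteq B_t$. A period of $W(t)$ is safe if its leader is in $B$.

For $z\in Z$, put $X^z_\tau=t(s^b_\tau-s^z_\tau)$, so that $X^z_t\ge0$. By (2) and (9), whichever action is played, the increment of $X^z$ is at least a bounded function of the state with $\mu$-mean at least $w/2$.

Suppose temporarily that the next $L$ states are drawn independently from $\mu$, with the agent's rule unchanged. By Azuma's inequality, for a large constant $L$ we have $X^z_{t+L}\ge wL/4>2dK$ for all $z\in Z$ with probability at least $1/2$. The true probability of each $L$-period history is at least $p_0^L$ times its probability under this auxiliary law. So the same event has true probability at least $p_0^L/2$.

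On that event, $\ell_{t+L}\in B$. All the processes $X^z$ satisfy (5) along the $B$-spell from $t+L$. By Lemma 2(i) and the observation in its proof, they all stay positive with probability at least $1/2$. Thus, with probability at least $p_0^L/4$, every period of $W(t)$ from $t+L$ on is safe.

*Step 2: few runs while safety lasts.* Let $T\le\infty$ be the first unsafe period from $t+L$ on. Cover $[t,\infty)$ by consecutive windows $W(t_j)$, with $t_0=t$. Let $H_t$ be the event that $T>(1+c)t$ and that each $W(t_j)\cap[t+L,T)$ contains at most $\sqrt{t_j}$ runs. Lemma 2(i), applied to the sets $B_{t_j}$, gives
$$P(H_t\mid\mathcal F_t)\ge p_0^L/4-K\sum_jt_j^{-1/2}\ge p_0^L/8$$
at every large opening. By Lévy's law, $H_t$ occurs for arbitrarily large $t$.

*Step 3: safety lasts forever.* Suppose that $H_t$ holds with $T<\infty$ for arbitrarily large $t$. On $G$, the action $z=\ell_T$ then has $h^z_T\le e$.

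Let $J$ be the set of periods in $[T/(1+c/2),T)$. They are all safe, and they contain $O(\sqrt T)$ runs. On $J$ we have $s^z_\tau\ge M_\tau-O(c)$ and $h^z_\tau\le e+O(c)$. Lemma 5 therefore gives
$$v^z_\tau\le-w_0,\qquad\text{and}\qquad v^{\ell_\tau}_\tau-u^z_\tau\ge w_0\ \text{ if }\ell_\tau\ne z.\tag{10}$$

Apply Lemma 1(ii) run by run. There are $o(T)$ experiments in $J$, and the partial sums of $1\{\ell_\tau=a\}(\pi^i(\omega_\tau)-m_i)$ over $J$ are $o(T)$. We may therefore sum (1) by parts against the monotone weights $1/N^i_{\tau+1}$, and replace payoffs by their means at a cost of $o(1)$. Together with (3) and (10), this yields
$$0=M_T-s^z_T\ge w_0\sum_{\tau\in J,\ \ell_\tau\ne z}\frac1\tau-o(1).$$
So $z$ leads, and is played, in all but $o(T)$ periods of $J$.

Let $\sigma$ be the first period of $J$ in which $z$ leads. It is safe, so $h^z_\sigma>e$. If $\gamma=1$, then $h^z\equiv m_z$, which contradicts $h^z_T\le e$.

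If $\gamma<1$, then $\kappa<1$. Between $\sigma$ and $T$, by (10), $s^z$ falls by at least $w_0\log(1+c/2)-o(1)$ while remaining above $m_z$. Meanwhile $n^z$ falls by at most $o(1)$. Since
$$h^z=\kappa m_z-(1/n^z-\kappa)(s^z-m_z),$$
we get $h^z_T>h^z_\sigma>e$, again a contradiction.

Hence $H_t$ holds with $T=\infty$ for some $t$. There are then $O(\sqrt\tau)$ runs before $\tau$, so $Q$ occurs. ■

**Proof of Proposition 1.** If $\delta<1$, Lemmas 6, 7 and 3 show that $G\cap\{|R|\ge2\}$ has probability zero. In the mixed case, take the union over rational $\underline M>0$.

If $\delta=1$, then $Q$ holds by (4), and Lemma 3 applies.

If $\delta>1=\gamma$, then $v^i_t-u^i_t=gm_i>0$ for all $i$. So $A$ is always $w$-ordered, with $w=\min_igm_i$. By Lemma 2(i) and the Borel–Cantelli lemma over consecutive windows, there are $O(\sqrt t)$ runs before $t$. Again $Q$ holds, and Lemma 3 applies.

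After lock-in on $a$, Lemma 1 gives the stated limits. As $a$ remains the leader, $m_a\ge(\delta/\gamma)m_j$ for all $j\ne a$. If $m_a=m_{\max}$, the asserted inequality follows from $gm_{\max}\ge0$. ■

When $\delta>0$, the event in part (b) has probability one if the draws are independent, or if some action has nonnegative payoffs and a positive mean.

Full support cannot be weakened to irreducibility and aperiodicity. Let $\gamma=1$ and $0<\delta<1$, and take three states with payoff vectors $(1,0)$, $(0,1)$ and $(1,\delta)$. The first state is always followed by the second. The second and third are each followed by the first or the third, with equal probabilities. Start in the first state with $N^1_1=N^2_1=1$ and $s^1_1-s^2_1=-\delta/2$. The quantity $N^1_t(s^1_t-s^2_t)$ moves to $\delta/2$ in the first state, returns to $-\delta/2$ in the second, and is unchanged in the third. A myopic agent switches forever, although the expected payoffs are positive and distinct.

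### 3.2 $(\gamma-\delta)m_{\max}<0$

Here HS predict a frequency vector $\alpha^*$ and a score $S^*$ such that
$$f_i(\alpha^*_i)\le S^*\ \text{ for all }i,\quad\text{with equality when }\alpha^*_i>0.$$
We take these conditions from equation (1) in their proof. They have a unique solution. An action with $gm_i\ge0$ has $f_i\le0<m_{\max}\le S^*$ and receives no weight. On the other actions, the conditions characterize the maximizer of the strictly concave function $\sum_i\int_0^{\alpha_i}f_i$.

We measure the predictability of payoffs by
$$D=\max_i\limsup_t\frac1t\sum_{\tau<t}\big|E[\pi^i(\omega_\tau)\mid\mathcal F_\tau]-m_i\big|,$$
which is zero for independent draws.

**Proposition 2** *Suppose that $gm_{\max}<0$, and put $\xi=|1-\delta|D/\gamma$. Almost surely, each action with $gm_i<0$ satisfies*
$$\limsup_t\alpha^i_t\le\alpha^*_i+\xi/|gm_i|.$$
*If $\delta=1$ or $D=0$, then almost surely $\alpha_t\to\alpha^*$ and $s^i_t\to f_i(\alpha^*_i)$ for every $i$.*

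**Proof.** Put $d_\tau=E[\pi^i(\omega_\tau)\mid\mathcal F_\tau]-m_i$. The strong law for martingales and Lemma 1 give $\sum_{\tau<t}d_\tau=o(t)$ and
$$C^i_t=\sum_{\tau<t}(I^i_\tau-\tfrac12)d_\tau+o(t).$$
By (4), $|s^i_t-f_i(\alpha^i_t)|\le\xi/2+o(1)$ for every action.

Fix $\varepsilon>0$, and put $y=\alpha^*_i+(\xi+\varepsilon)/|gm_i|$. If $\alpha^i_t>y$, then $f_i(\alpha^i_t)\le S^*-\xi-\varepsilon$. Also, some $j$ has $\alpha^j_t<\alpha^*_j$, and hence $f_j(\alpha^j_t)\ge S^*$. So for large $t$, action $i$ trails the leader by at least $\varepsilon/2$. Actions that trail by this much are played only $o(t)$ times before $t$. Counting from the last period in which $\alpha^i\le y$ gives $\limsup\alpha^i_t\le y$.

If $\xi=0$, actions with $gm_i\ge0$ eventually trail by at least $m_{\max}/2$, so their frequencies vanish. Since frequencies sum to one, the upper bounds imply $\alpha_t\to\alpha^*$. The scores then converge as stated. ■

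The only property of the choice rule used here is that actions trailing by a fixed amount are played with vanishing probability. Proposition 2 therefore holds for every asymptotically myopic rule in the sense of HS.

### 3.3 $\delta\ne1$; $\delta\ne\gamma$

When the state nearly alternates, the agent may keep choosing the action that has just done well and is about to do badly. The term $C^i_t$ then grows linearly. If $\delta>1$, this poor timing raises all the scores, and it can sustain itself even where HS predict lock-in.

**Proposition 3** *In each of the following cases there are two actions with distinct expected payoffs, a two-state Markov chain with positive transition probabilities, and initial conditions, such that a myopic agent behaves as stated with positive probability.*

*(a) If $\delta\ne1$ and $\delta\ne\gamma$: $gm_i<0$ for both actions, but $\alpha_t$ is eventually bounded away from $\alpha^*$.*

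*(b) If $\delta>1>\gamma$: $gm_i>0$ for both actions, but $\liminf\alpha^i_t\ge1/3$ for both.*

**Proof.** For a number $m$, put
$$n=\frac{1+\gamma}2,\qquad S=\frac{(1+\delta)m-(1-\delta)}{1+\gamma},$$
$$r=(1-\gamma)S-(1-\delta)m=\frac{(1-\gamma)(\delta-1)-2gm}{1+\gamma}.$$
Choose $m$ so that $0<r<1+\delta$. At $m=0$ we have $r<1+\delta$, so in case (a) this can be done with $gm<0$. In case (b), $r>0$ at $m=0$, so it can be done with $gm>0$.

Let $\Omega=\{-1,1\}$. The next state equals the current one with probability $q$, and we then call the current period a *repeat*. For small $\lambda>0$, put $\lambda'=\lambda(1-\delta)/(1+\delta)$ and
$$\pi^1(\omega)=m+\lambda'+(1+\lambda)\omega,\qquad\pi^2(\omega)=m-\lambda'-(1-\lambda)\omega.$$
The expected payoffs $m\pm\lambda'$ are distinct and have the sign of $m$.

Number the periods from $t_0\ge1/q$, and start with $N^i_{t_0}=nt_0$ and $s^i_{t_0}=S$. For large $t_0$, there is positive probability that at most $2qT$ repeats occur before $T$, for every $T\ge t_0$. We work on this event. On it, $\sum_{t<T}\omega_t=O(qT)$.

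Put $x_t=1$ if action 1 is played and $x_t=-1$ otherwise. Call period $t$ *lucky* if $x_t\omega_t=1$. Let $F_T$ count the lucky periods before $T$, and put $X_T=\sum_{t<T}x_t$ and $Y^i_T=N^i_Ts^i_T$. The updating rule gives $N^{1}_T,N^2_T=nT\pm(1-\gamma)X_T/2$, and
$$Y^1_T-Y^2_T=(1-\delta)(mX_T+2\lambda F_T)+O(qT),\tag{11}$$
$$Y^1_T+Y^2_T=2nST+(1-\delta)(2F_T+\lambda'X_T)+O(qT).\tag{12}$$

Put $r_t=(1-\gamma)s^2_t-(1-\delta)m$. Fix $\beta,b>0$ such that $b\le r_t\le1+\delta-b$ whenever $|s^2_t-S|\le2\beta$. We prove by induction that
$$|s^i_t-S|\le\beta,\qquad|s^1_t-s^2_t|\le\eta,\qquad|X_t|\le\eta t.\tag{13}$$
Here $\lambda$ is fixed and small, $\eta$ is any sufficiently small number, and $q$ is small relative to $\eta$. The constants in $O(\cdot)$ depend only on $\delta$, $\gamma$ and $m$.

The inequalities hold at $t_0$. Assume them for $t<T$. Put $Z_t=nt(s^1_t-s^2_t)$. By (1),
$$Z_{t+1}-Z_t=(1+\delta)\omega_t-r_tx_t+(1-\delta)\lambda(1+x_t\omega_t)+O(\eta).$$
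Define $U_t=-\omega_tZ_t$, $\zeta_t=(1+\delta+r_t)/2$ and $V_t=|U_t-\zeta_t|$. Myopia gives $U_t\le0$ in lucky periods and $U_t\ge0$ in the others. In every period $V$ changes by $O(1)$. If $t$ is not a repeat, there are two possibilities.

- *Period $t$ is lucky.* Then $V_t\ge\zeta_t$ and $U_{t+1}-\zeta_{t+1}=V_t-2r_t+O(\lambda+\eta)$. Since $|V_t-2r_t|\le V_t-\min(2r_t,1+\delta-r_t)$, we get $V_{t+1}\le V_t-b/2$.
- *Period $t$ is not lucky.* Then $U_{t+1}-\zeta_{t+1}=\zeta_t-U_t+O(\eta)$, so $V_{t+1}=V_t+O(\eta)$. If also $V_t\ge2(1+\delta)$, then $U_{t+1}<0$ and the next period is lucky.

Summing the changes in $V$ gives $F_T=O(\eta T)$.

Next, consider the periods after the last one, up to $T$, in which $V<2(1+\delta)$. Such a period exists, since $V_{t_0}<1+\delta$. Group these periods in pairs. A pair without a repeat contains a lucky period, so $V$ does not increase over it. Hence $V_T=O(qT)$, and $|s^1_T-s^2_T|=O(q)$.

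By (11),
$$N^1_T(s^1_T-s^2_T)=-r_TX_T+2(1-\delta)\lambda F_T+O(qT).$$
Scores move by $O(1/T)$ in one period, so $r_T\ge b$. Therefore $|X_T|=O((q+\lambda\eta)T)$. Finally, (12) gives $s^i_T=S+O(\eta)$. With the stated order of choices, these bounds imply (13) at $T$.

Both frequencies thus eventually remain within $\eta$ of $1/2$, which proves (b). In case (a), $f_1(1/2)\ne f_2(1/2)$, so $\alpha^*\ne(1/2,1/2)$. Since $\alpha^*$ does not depend on $\eta$ or $q$, a small enough $\eta$ proves (a). ■

Together, the three propositions give the two characterizations stated in the Introduction.

## 4 Extensions

Three questions remain open. First, Proposition 1(b) says nothing about paths with $\liminf M_t\le0$. In particular, when $\delta=0$ and the expected payoffs have mixed signs, it gives only a conditional version of the HS statement. We do not know whether the condition can be removed.

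Second, asymptotic myopia allows an agent to choose nearly best actions with high probability. Proposition 2 covers such rules, but Proposition 1 requires the probability of departing from the leader to vanish. It therefore proves the lock-in part of the HS experimentation conjecture only for that class of rules.

Third, Proposition 3 shows that the predicted mixing proportions can be wrong. It leaves open whether the frequencies always converge to some limit when the states form a Markov chain with positive transition probabilities.
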